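# A Sharp Approximation Threshold for Post-Contingency Recourse with PV/PQ Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the second stage of security-constrained AC optimal power flow (SC-ACOPF), where penalized constraint violations are minimized after an outage, subject to one disjunction for each voltage-controlling generator. We ask how much difficulty these disjunctions cause by themselves, and find that the shape of the penalty decides the answer. Let κ be the ratio of the largest to the smallest slope of the convex piecewise linear penalty. Under decoupled power flow equations, on any network topology, convex quadratic programming yields a κ-approximation, and hence a global optimum when the penalty is linear. For a linear penalty we also prove that every stationary point of the smoothed model of Gholami, Sun, Zhang and Sun is globally optimal up to the smoothing error. For every other penalty, that model has arbitrarily bad local minimizers, and every approximation factor below κ is NP-hard to achieve. The hardness result also holds under the exact AC equations. For the penalty of the ARPA-E Grid Optimization competition, the threshold is κ = 1000.

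## 1 Introduction

In this paper, we examine the recourse model that must be solved for each contingency of an SC-ACOPF problem. After an outage, a generator holds its base case voltage until its reactive output reaches a limit. This rule, called PV/PQ switching, gives three modes per generator. Gholami et al. (2022) smooth the disjunctions, call a local solver, fix the modes that it suggests, and solve again if needed. It is natural to ask how far such a solution can be from the best one, and whether any efficient method can do better. To separate the disjunctions from the nonconvexity of AC power flow, we settle both questions under decoupled network equations, and then state which conclusions extend to the AC equations.

### 1.1 Literature Review

The model comes from Challenge 1 of the ARPA-E Grid Optimization (GO) competition (Aravena et al. 2022). Besides smoothing, its disjunctions have been treated by tailored heuristics (Curtis et al. 2021) and by local solvers for complementarity constraints (Pozharskiy et al. 2026). To our knowledge, no approximation guarantee is known for these methods, even with linear network equations. The NP-hardness proofs for AC power flow (Lehmann et al. 2016, Bienstock and Verma 2019) rest on the nonlinear equations and do not involve switching.

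Power flow with reactive limits has been written as a complementarity problem (Pirnia et al. 2013). In linearized networks, the equilibria of local voltage controllers solve convex programs (Farivar et al. 2013, Zhu and Liu 2015). These works find the equilibrium for *given* loads, whereas the recourse model optimizes over fictitious injections that move the equilibrium. It is thus a discrete version of optimal control of an obstacle problem with state constraints. For obstacle control, the literature offers first-order conditions (Neitzel and Wachsmuth 2021) and tests that certify some stationary points as global minimizers (Ahmad Ali et al. 2018). Kim and Wright (2014) minimize load shedding in AC networks by a local method.

We borrow several classical ideas. Our comparison argument is a discrete form of the $L^1$ estimate of Brezis and Strauss (1973). That a matrix sign condition can exclude spurious stationary points is familiar from merit functions for complementarity problems (Facchinei and Soares 1997). Our reduction starts from label cover (Arora et al. 1998, Raz 1998) and uses the smoothness property introduced by Khot (2002).

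### 1.2 Contributions

- We show that, with a linear penalty, the decoupled recourse model is solvable in polynomial time despite its exponentially many mode patterns. The same method gives a κ-approximation for a general penalty.
- We prove that, with a linear penalty, *every* stationary point of the smoothed model leads to a globally optimal mode pattern once the smoothing parameter is small. This fails by an unbounded factor for each nonlinear penalty.
- We prove that the factor κ is optimal for each fixed penalty unless P = NP. The hard instances have a flat base case voltage, identical voltage limits and a single generator outage. They remain hard under the exact AC equations.

Section 2 defines the model, and Section 3 states the algorithm and the main theorem. Sections 4, 5 and 6 treat the three contributions in turn, and Section 7 concludes. Proofs are collected in Appendix A.

## 2 The Recourse Model with Disjunctive Constraints

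Fix a base case and a contingency in a network with $n$ buses. Let $v_{i0}$ and $v_i$ be the voltage magnitudes at bus $i$ before and after the outage, and put $u_i:=(v_i^2-v_{i0}^2)/2$. The voltage limits become $\underline u_i\le u_i\le\bar u_i$. We assume $\underline u_i\le0\le\bar u_i$ and $W_i:=\bar u_i-\underline u_i>0$.

The generators at bus $i$ are merged into one, with reactive output $q_i\in[\underline q_i,\bar q_i]$. A bus without generators has $\underline q_i=\bar q_i=0$. PV/PQ switching requires $(u_i,q_i)$ to lie in

$$S_i:=\{u_i=0,\ \underline q_i\le q_i\le\bar q_i\}\cup\{u_i\le0,\ q_i=\bar q_i\}\cup\{u_i\ge0,\ q_i=\underline q_i\}.\tag{2.1}$$

This set is *monotone*: if $(u_i,q_i),(u_i',q_i')\in S_i$ and $u_i'>u_i$, then $q_i'\le q_i$.

Consider a series impedance $R+\mathrm iX$ with $X>0$, carrying current $I$ between buses $i$ and $j$. The active and reactive powers entering its two ends satisfy the exact branch flow identity

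$$Q_{ij}=\frac{v_i^2-v_j^2}{2X}-\frac{R}{2X}(P_{ij}-P_{ji})+\frac X2|I|^2.\tag{2.2}$$

For a transformer, one voltage is first divided by the tap ratio. The first term is affine in $u$, so the reactive slack, counted as positive for a shortage, is

$$\sigma=Au+d-q.\tag{2.3}$$

The matrix $A$ has a symmetric sparsity pattern and satisfies

$$A_{ij}\le0\quad(i\ne j),\qquad \sum_iA_{ij}\ge0\quad\text{for all }j.\tag{2.4}$$

Without taps, it is the Laplacian with edge weights $1/X$, which we call susceptances. The vector $d$ collects loads, constants, charging, fixed shunts and the last two terms of (2.2).

In the *AC recourse model* (Gholami et al. 2022, Section 6.1), $d$ depends on the state. In the *decoupled recourse model*, $d$ is a given vector, active flows obey the DC equations, and line ratings apply to active flows. Controllable shunts are not included.

The decoupled model splits into two independent parts. In the active part, every generator's output is a clipped affine function of one scalar $\Delta$. There are at most two breakpoints per generator, and between consecutive breakpoints the problem is a linear program (LP). The difficulty therefore lies in the reactive part,

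$$\mathrm{OPT}_c:=\min\Big\{\sum_ic(|\sigma_i|):\ \sigma=Au+d-q,\ \ \underline u\le u\le\bar u,\ \ (u_i,q_i)\in S_i\ \ \forall i\Big\}.\tag{2.5}$$

The penalty $c$ is convex and piecewise linear, with $c(0)=0$ and a positive first slope, which we scale to 1. Its last piece is $\kappa t-C_0$, and we call $\kappa$ the *slope ratio*. Thus

$$\max\{t,\ \kappa t-C_0\}\le c(t)\le\kappa t\qquad(t\ge0).\tag{2.6}$$

If $\kappa>1$, we let $t_0$ denote the first breakpoint. We write $\mathrm{OPT}_1$ for the optimal value when $c(t)=t$. All data are rational. The GO penalty has slopes proportional to $10^3$, $5\cdot10^3$ and $10^6$, so its slope ratio is 1000.

## 3 Overall Algorithmic Structure

The algorithm selects the modes using the *linear* penalty, and uses the true reactive penalty only after they are fixed.

> **Algorithm 1: Solution of the Decoupled Recourse Model**
>
> 1. Solve the active part by one LP for each interval of $\Delta$.
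> 2. Obtain a feasible point of (2.5) in either of two ways:
>    - (a) compute a clamped point (Section 4); or
>    - (b) round a stationary point of the smoothed model with linear penalty (Section 5).
> 3. For each bus, restrict $S_i$ to one of its three pieces containing this point, and solve the resulting LP with penalty $c$.

**Theorem 1.** *Fix a penalty $c$ with slope ratio $\kappa$. Algorithm 1 with step 2(a) runs in polynomial time and returns a feasible solution of the decoupled recourse model whose cost is at most $\kappa$ times the optimum. For every $1\le\rho<\kappa$, it is NP-hard to approximate the optimal value within the factor $\rho$, in both the decoupled and the AC recourse models.*

The first assertion is derived in Section 4, and the second is Theorem 6.

## 4 Clamped Solutions of the Recourse Model

We single out the solutions that use slack at a bus only when both its voltage range and its reactive range are exhausted.

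**Definition 1.** A feasible point $(u,q,\sigma)$ of (2.5) is *clamped* if, for every $i$,

$$\sigma_i>0\ \Rightarrow\ (u_i,q_i)=(\underline u_i,\bar q_i),\qquad\sigma_i<0\ \Rightarrow\ (u_i,q_i)=(\bar u_i,\underline q_i).$$

**Proposition 2.** *A clamped point exists. One can be computed in polynomial time by solving one LP and one convex quadratic program.*

See Section A.1 for the proof. The next result shows that a clamped point minimizes the total shortage and the total surplus simultaneously. We write $[\cdot]_+$ for the positive part.

**Proposition 3.** *Let $(u^*,q^*,\sigma^*)$ be clamped for the vector $d^*$, and let $(u,q,\sigma)$ be feasible for the vector $d$, all other data being the same. Then*

$$\|[\sigma^*]_+\|_1\le\|[\sigma]_+\|_1+\|[d^*-d]_+\|_1,\qquad\|[-\sigma^*]_+\|_1\le\|[-\sigma]_+\|_1+\|[d-d^*]_+\|_1.$$

Section A.2 contains the proof. Taking $d^*=d$ gives $\|\sigma^*\|_1=\mathrm{OPT}_1$, and (2.6) then yields

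$$\sum_ic(|\sigma_i^*|)\le\kappa\,\mathrm{OPT}_1\le\kappa\,\mathrm{OPT}_c.\tag{4.1}$$

Step 1 is exact and step 3 cannot increase the cost, so this proves the first assertion of Theorem 1. Moreover, if $\|\sigma^*\|_\infty\le t_0$, the clamped point is exactly optimal for $c$.

This tractability does not come from replacing the sets $S_i$ by convex sets, since $\mathrm{OPT}_1$ is not convex in $d$. For example, join two buses by a unit susceptance, with $u\in[-1,1]^2$, $q_1\in[-1,1]$, $q_2=0$ and $d_2=2$. For $d_1=-3,-2,-1$, the voltages $u=(1,-1),(0,-1),(0,-1)$ give clamped points, with costs $0,1,1$.

Proposition 3 has two consequences for the AC model, because (2.3) is exact there with a state-dependent $d$. First, an AC solution can improve on the total reactive slack of a clamped AC solution by at most the $\ell_1$ distance between their vectors $d$. Second, if $d^*$ is a componentwise lower bound on $d$ over all AC states, then $\|[\sigma^*]_+\|_1$ is a lower bound on the AC optimum.

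There is also a consequence for contingency screening. The severity index of Gholami et al. (2022) is the cost of leaving the base case state unchanged, and it can be positive when the optimal recourse is free. In the decoupled model, the cost returned by Algorithm 1 is an index accurate to the factor $\kappa$. No polynomial-time index has a better constant factor unless P = NP.

## 5 Global Optimality of the Smooth Approximation

Let $\mathcal G:=\{i:\underline q_i<\bar q_i\}$. For $\epsilon>0$, define

$$h(s,t):=-\epsilon\ln\big(2e^{-s/\epsilon}+2e^{-t/\epsilon}\big),\qquad\tau:=\epsilon\ln4.$$

Written in the variable $u$, the smoothing of Gholami et al. (2022, Section 4) keeps the bounds on $u$ and $q$. For $i\in\mathcal G$, it replaces $S_i$ by

$$u_i=u_i^+-u_i^-,\quad0\le u_i^\pm\le W_i,\quad h(u_i^+,q_i-\underline q_i)\le0,\quad h(u_i^-,\bar q_i-q_i)\le0.\tag{5.1}$$

These constraints are nonconvex, and their boundaries are exponentially flat away from the corners of $S_i$. To accommodate inexact stationarity, we allow a regularization parameter $\omega\in[0,1)$. The *smoothed model with linear penalty* minimizes $\|\sigma^\omega\|_1$ under these constraints, where

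$$\sigma^\omega:=Au+\omega u+d-q.$$

Below, $h_s^\pm$ and $h_t^\pm$ denote the partial derivatives of $h$ in the constraint that contains $u_i^\pm$.

**Definition 2.** A feasible point of this model is *stationary* if there exist

- a subgradient $\mu$ of $\|\cdot\|_1$ at $\sigma^\omega$,
- numbers $\nu_i$, with $\nu_i=0$ for $i\notin\mathcal G$,
- multipliers $\lambda_i^\pm\ge0$ that vanish when the corresponding $h$-constraint is inactive, and
- normal vectors $\xi_i^u,\xi_i^q,\xi_i^\pm$ to the bound intervals at $u_i,q_i,u_i^\pm$,

such that

$$\begin{aligned}
|(A^\top\mu)_i+\omega\mu_i+\nu_i+\xi_i^u|&\le\omega/3&&\text{for all }i,&&\text{(5.2a)}\\
|-\mu_i+\lambda_i^+h_t^+-\lambda_i^-h_t^-+\xi_i^q|&\le\omega/3&&\text{for }i\in\mathcal G,&&\text{(5.2b)}\\
|-\nu_i+\lambda_i^+h_s^++\xi_i^+|&\le\omega/3&&\text{for }i\in\mathcal G,&&\text{(5.2c)}\\
|\nu_i+\lambda_i^-h_s^-+\xi_i^-|&\le\omega/3&&\text{for }i\in\mathcal G.&&\text{(5.2d)}
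\end{aligned}$$

For $\omega=0$, these are the KKT conditions of the unmodified smoothing. Every local minimizer is stationary. Indeed, scaling $(u,u^+,u^-)$ toward zero preserves the linear constraints and decreases every active $h$-constraint to first order, so a constraint qualification holds.

Assume $2\tau<\bar q_i-\underline q_i$ for all $i\in\mathcal G$. We round a point by leaving the buses outside $\mathcal G$ unchanged and setting, for $i\in\mathcal G$,

$$(\hat u_i,\hat q_i):=\begin{cases}(\max\{u_i,0\},\ \underline q_i)&\text{if }q_i\le\underline q_i+\tau,\\(\min\{u_i,0\},\ \bar q_i)&\text{if }q_i\ge\bar q_i-\tau,\\(0,\ q_i)&\text{otherwise.}\end{cases}\tag{5.3}$$

**Theorem 4.** *For every stationary point, the rounded point is feasible for (2.5), and its slack $\hat\sigma=A\hat u+d-\hat q$ satisfies*

$$\|\hat\sigma\|_1\le\mathrm{OPT}_1+2E,\qquad E:=\tau\Big(n+\sum_{i,j}|A_{ij}|\Big)+\omega\sum_iW_i.$$

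*For each instance, if $\epsilon$ and $\omega$ are sufficiently small, steps 2(b) and 3 of Algorithm 1 return a cost of at most $\kappa\,\mathrm{OPT}_c$, whichever stationary point is used. In particular, they return a global optimum when $\kappa=1$.*

The proof appears in Section A.3. It is essential that step 2(b) use the linear penalty.

**Proposition 5.** *Let $\kappa>1$ and $K>0$. There is an instance on a tree with the following property. For all sufficiently small $\epsilon$, the smoothed model with $\omega=0$ and objective $\sum_ic(|\sigma_i|)$ has a local minimizer whose cost exceeds $K\cdot\mathrm{OPT}_c>0$. The cost still exceeds this value after rounding and step 3.*

The example is given in Section A.4.

## 6 Hardness of Approximation

When $\kappa>1$, a large shortage at one bus is cheaper to cover by small slacks at many other buses. However, a generator lying between them absorbs this power until it reaches its lower limit. It therefore acts as a gate with a fixed opening charge. We show that choosing which gates to open is hard enough to account for the entire factor $\kappa$.

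**Theorem 6.** *Fix a penalty with slope ratio $\kappa>1$, and let $1\le\rho<\kappa$. Approximating $\mathrm{OPT}_c$ within the factor $\rho$ is NP-hard, and the same holds for the optimal value of the AC recourse model. This remains true when:*

- *all branches are purely inductive lines, and there is no active load;*
- *all buses have the same voltage limits;*
- *the base case has no slack and has all voltages equal to 1, strictly inside the limits; and*
- *the contingency is the loss of one generator.*

The reduction uses *label cover*. An instance is a bipartite multigraph with sides $U,V$, finite label sets $\Sigma,\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling of $U$ by $\Sigma$ and of $V$ by $\Gamma$ satisfies the edge $e=ab$ if $\pi_e$ sends the label of $a$ to the label of $b$. The *value* is the largest fraction of edges that can be satisfied. The instance is *biregular* if the degree is constant on each side.

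We use the following published result. For every $\delta>0$ there are fixed label sets for which it is NP-hard to distinguish biregular instances of value 1 from those of value at most $\delta$ (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

Given lists $\Lambda_b\subseteq\Gamma$ for $b\in V$, let $f_{a\alpha}$ be the fraction of edges $e=ab$ at $a$ with $\pi_e(\alpha)\in\Lambda_b$. Call the pair $(a,\alpha)\in U\times\Sigma$ *good* if $f_{a\alpha}>1/\kappa$.

**Proposition 7.** *For every integer $\ell\ge1$ and every $\zeta\in(0,1)$, there are fixed label sets for which it is NP-hard to distinguish the following two kinds of biregular instance.*

- *Yes: the value is 1.*
- *No: for all lists of size at most $\ell$, there are at most $\zeta|U|$ good pairs.*

Proposition 7 and Theorem 6 are proved in Sections A.5 and A.6.

## 7 Conclusion

Under decoupled power flow, and assuming P ≠ NP, the best polynomial-time approximation factor for the recourse model equals the slope ratio of its penalty. Smoothing followed by a restricted solve attains this factor, provided that the modes are selected with a linear penalty. For the full AC model we have proved the hardness result and a comparison inequality, but no multiplicative upper bound. Whether selecting modes with a linear penalty helps on industrial AC instances remains to be tested.

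## A Proofs

### A.1 Proof of Proposition 2

**1. Scaling.** Consider the block of $A$ belonging to one connected component. For large $t$, the matrix $tI-A$ is nonnegative and irreducible on this block, with column sums at most $t$. Its Perron vector $z>0$ therefore satisfies $Az\ge0$. Hence one LP finds a rational $z\ge\mathbf 1$ with $Az\ge0$ on the whole network.

Let $Z=\operatorname{diag}(z)$. The matrix $AZ$ has nonpositive off-diagonal entries and nonnegative row and column sums. Its symmetric part is thus diagonally dominant with nonnegative diagonal, and so is positive semidefinite.

**2. The quadratic program.** For $x=(x^+,x^-)\in\mathbb R^{2n}$, put

$$u=Z(x^+-x^-),\quad w=Au+d,\quad F(x)=(w-\underline q,\ \bar q-w),\quad\bar x=(Z^{-1}\bar u,\ -Z^{-1}\underline u).$$

Consider

$$\min\{x^\top F(x)+\bar x^\top y:\ 0\le x\le\bar x,\ y\ge0,\ F(x)+y\ge0\}.$$

The quadratic part is $(x^+-x^-)^\top AZ(x^+-x^-)$. The program is therefore convex, and it can be solved exactly in polynomial time (Kozlov et al. 1980).

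The objective equals $x^\top(F(x)+y)+y^\top(\bar x-x)$, which is nonnegative on the feasible set. By Brouwer's theorem, the map $x\mapsto\operatorname{proj}_{[0,\bar x]}(x-F(x))$ has a fixed point. With $y=[-F(x)]_+$, this point has objective value zero. Consequently, every optimal solution satisfies

$$F_k(x)>0\Rightarrow x_k=0,\qquad F_k(x)<0\Rightarrow x_k=\bar x_k.$$

**3. Recovery.** Take an optimal $x$, and set $q=\operatorname{proj}_{[\underline q,\bar q]}(w)$ and $\sigma=w-q$. The bounds on $x$ give $\underline u\le u\le\bar u$. If $u_i>0$, then $x_i^+>0$, so $w_i\le\underline q_i$ and $q_i=\underline q_i$. Likewise, $u_i<0$ gives $q_i=\bar q_i$. Hence the point is feasible.

If $\sigma_i>0$, then $w_i>\bar q_i\ge\underline q_i$. This gives $q_i=\bar q_i$, $x_i^+=0$ and $x_i^-=-\underline u_i/z_i$, so $u_i=\underline u_i$. The case $\sigma_i<0$ is symmetric. ∎

### A.2 Proof of Proposition 3

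Let $T=\{i:u_i>u_i^*\text{ or }\sigma_i^*>0\}$. Every $i\in T$ satisfies

$$u_i\ge u_i^*,\qquad q_i\le q_i^*,\qquad\sigma_i^*\ge0.$$

When $\sigma_i^*>0$, this follows from Definition 1. When $u_i>u_i^*$, the second inequality follows from monotonicity of $S_i$, and the third from $u_i^*<\bar u_i$. Outside $T$ we have $u_i\le u_i^*$.

By (2.4), $\sum_{i\in T}A_{ij}$ is nonnegative for $j\in T$ and nonpositive for $j\notin T$. Hence $\sum_{i\in T}(A(u-u^*))_i\ge0$. Subtracting the two balance equations and summing over $T$ gives

$$\|[\sigma^*]_+\|_1=\sum_{i\in T}\sigma_i^*\le\sum_{i\in T}\sigma_i+\sum_{i\in T}(d_i^*-d_i).$$

This implies the first inequality. The second follows by negating $u,q,d$ and their bounds. ∎

### A.3 Proof of Theorem 4

We use three facts that follow directly from the definition of $h$.

- (H1) If $h(s,t)\le0$, then $\min\{s,t\}\le\tau$.
- (H2) If $h(s,t)=0$, then $s>0$ and $t>0$.
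- (H3) We have $h_s,h_t>0$ and $h_s+h_t=1$. If $h(s,t)=0$ and $s\le\tau$, then $h_s=2e^{-s/\epsilon}\ge1/2\ge h_t$.

A normal vector $\xi$ can be positive only at an upper bound, and negative only at a lower bound. Also, for $s\in[-1,1]^n$ with $s_j=1$, condition (2.4) gives

$$(A^\top s)_j=\sum_iA_{ij}+\sum_{i\ne j}A_{ij}(s_i-1)\ge0,\tag{A.1}$$

and equality forces $s_i=1$ whenever $A_{ij}\ne0$. The symmetric statement holds when $s_j=-1$.

**1. Rounding error.** By (H1), $q_i<\bar q_i-\tau$ implies $u_i\ge-\tau$, and $q_i>\underline q_i+\tau$ implies $u_i\le\tau$. So (5.3) moves each coordinate by at most $\tau$. The rounded point lies in every $S_i$ and respects the voltage limits, and

$$\|\hat\sigma-\sigma^\omega\|_1\le E.\tag{A.2}$$

**2. Buses with an extreme multiplier.** We claim that $\mu_j=1$ implies

$$q_j\ge\bar q_j-\tau,\qquad\text{and}\qquad u_j=\underline u_j\ \text{ or }\ (A^\top\mu)_j=0.\tag{A.3}$$

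*Case $u_j>\underline u_j$.* We first show $\nu_j\ge-\omega/3$. Otherwise $j\in\mathcal G$, and (5.2c) gives $\xi_j^+<0$. Thus $u_j^+=0$, and $\lambda_j^+=0$ by (H2). Now (5.2b) gives $\xi_j^q>0$, so $q_j=\bar q_j$, and $\lambda_j^-=0$ by (H2). Then (5.2d) gives $\xi_j^->0$, so $u_j=-W_j\le\underline u_j$, a contradiction.

Since $\xi_j^u\ge0$, (5.2a) now yields $(A^\top\mu)_j+\omega\le2\omega/3$. By (A.1), $\omega=0$ and $(A^\top\mu)_j=0$, and then (5.2a) forces $\nu_j=0$.

Suppose $j\in\mathcal G$. If $\lambda_j^+>0$, then $u_j^+>0$ and $\xi_j^+\ge0$, which contradicts (5.2c). So $\lambda_j^+=0$, and (5.2b) gives $q_j=\bar q_j$. For $j\notin\mathcal G$, this equality is automatic.

*Case $u_j=\underline u_j$.* Suppose that $q_j<\bar q_j-\tau$. Then $j\in\mathcal G$. Since $u_j\le0$, (H1) gives $u_j^+\le u_j^-\le\tau$. As $\xi_j^q\le0$, (5.2b) gives $\lambda_j^+h_t^+\ge1-\omega/3$. The first $h$-constraint is therefore active, so $0<u_j^+\le u_j^-$ and $\xi_j^\pm\ge0$. Adding (5.2c) and (5.2d) and using (H3), we obtain

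$$1-\omega/3\le\lambda_j^+h_t^+\le\lambda_j^+h_s^+\le2\omega/3.$$

This contradicts $\omega<1$, and (A.3) is proved.

By (5.3), it follows that $\mu_j=1$ implies $\hat q_j=\bar q_j$, and also that $\hat u_j=\underline u_j$ or $(A^\top\mu)_j=0$. The symmetric conclusions hold when $\mu_j=-1$.

**3. Comparison with any feasible point.** Let $(u',q',\sigma')$ be feasible for (2.5), and put $\delta=u'-\hat u$. Define $s_i=\mu_i$ if $|\mu_i|=1$, and $s_i=\operatorname{sign}\delta_i$ otherwise. Step 2 and monotonicity of $S_i$ give $s_i(\hat q_i-q_i')\ge0$ for every $i$.

We also have $\delta_j(A^\top s)_j\ge0$ for every $j$. This is trivial if $\delta_j=0$, and it follows from (A.1) if $s_j=\operatorname{sign}\delta_j\neq0$. Up to symmetry, the remaining case is $\mu_j=1$ with $\delta_j<0$. Then $\hat u_j>\underline u_j$, so $(A^\top\mu)_j=0$. By the equality case of (A.1), $s_i=\mu_i=1$ whenever $A_{ij}\ne0$, and hence $(A^\top s)_j=0$.

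It follows that $s^\top\sigma'\ge s^\top\hat\sigma$. Since $s^\top\sigma^\omega=\|\sigma^\omega\|_1$, (A.2) gives

$$\|\sigma'\|_1\ge s^\top\hat\sigma\ge\|\sigma^\omega\|_1-E\ge\|\hat\sigma\|_1-2E.$$

**4. Exactness.** There are finitely many mode patterns, and each has its own minimum of $\|\sigma\|_1$. Suppose $2E$ is smaller than every positive difference between such a minimum and $\mathrm{OPT}_1$. Then any pattern containing the rounded point contains a point with $\|\sigma\|_1=\mathrm{OPT}_1$. The bound (4.1) applies to that point. ∎

### A.4 Proof of Proposition 5

Let $D=3t_0$, $Q=\lceil K\,c(D)\rceil+1$ and $N=\lceil(D+Q)/t_0\rceil$. Take a star with limits $0\le u_i\le1$ at every bus. Its center $g$ has the only generator, with range $[-Q,0]$. One leaf $r$ has load $D$ and a line of susceptance $2D$. There are $N$ further leaves, each with no load and a line of susceptance $2(D+Q)/N$.

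Every point satisfies $\sum_i\sigma_i=D-q_g$. Since $u=q=0$ is feasible, $D\le\mathrm{OPT}_c\le c(D)$.

Let $\tau<\min\{1/6,\ c(2t_0)-2t_0\}$. Minimize the cost over the compact set of feasible points of the smoothed model with $u_g\ge1/6$. On this set, (H1) gives $q_g\le-Q+\tau$, so the cost is at least $D+Q-\tau$. The set contains a point of cost $D+Q$, namely $u_r=0$, $u_g=1/2$, $q_g=-Q$, with $u_i=1$ at the other leaves.

If $u_g=1/6$, then $\sigma_r\ge2t_0$. Since $c(t)-t$ is nondecreasing, the cost is then at least

$$D+Q-\tau+c(2t_0)-2t_0>D+Q.$$

A minimizer over the set therefore has $u_g>1/6$, and so is a local minimizer of the smoothed model. Rounding leaves $u_g>0$, so step 3 fixes $q_g=-Q$ and returns a cost of at least $D+Q$. ∎

### A.5 Proof of Proposition 7

Put $T=\lceil\kappa(\ell+1)\rceil$, $J=T^3$ and $\delta=\zeta/(T\kappa\ell)$. Start from a biregular instance with sides $U_0,V_0$ and label sets $\Sigma_0,\Gamma_0$, whose value is either 1 or at most $\delta$. Define

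$$U=U_0^J,\quad\Sigma=\Sigma_0^J,\quad V=\{1,\dots,J\}\times V_0\times U_0^{J-1},\quad\Gamma=\Gamma_0\times\Sigma_0^{J-1}.$$

For each $a\in U$, each $j$, and each original edge $e_0=a_jb_0$, join $a$ to $(j,b_0,a_{-j})$ with the map $\alpha\mapsto(\pi_{e_0}(\alpha_j),\alpha_{-j})$. The subscript $-j$ omits coordinate $j$.

The new instance is biregular and of polynomial size, and value 1 is preserved. Fixing $(j,a_{-j})$ partitions its edges into copies of the original edge set. A labeling induces an original labeling on each copy, so value at most $\delta$ is also preserved. Finally, two labels that differ in coordinate $j_0$ can have the same image only on edges with $j=j_0$. These form a fraction $1/J$ of the edges at $a$.

Now suppose the value is at most $\delta$, and fix lists of size at most $\ell$. Assume that some $a$ has $T$ good labels. The fraction of its edges that identify two of them is at most $T^2/(2J)=1/(2T)$. On every other edge, at most $\ell$ of them map into the list. The average number mapping into the list is thus at most $\ell+1/2<T/\kappa$, which contradicts goodness. So each $a$ has fewer than $T$ good labels.

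Let $\varphi$ be the fraction of $U$ having a good label. Give each such vertex a good label, and give each $b$ with $\Lambda_b\ne\emptyset$ a uniformly random label from its list. Label the other vertices arbitrarily. The expected satisfied fraction is at least $\varphi/(\kappa\ell)$, so $\varphi\le\zeta/T$. The number of good pairs is at most $T\varphi|U|\le\zeta|U|$. ∎

### A.6 Proof of Theorem 6

Choose a rational $\zeta\in(0,1/5)$ with

$$\rho\,(1+4\kappa\zeta)<\kappa(1-5\zeta),\tag{A.4}$$

and take an instance from Proposition 7 with $\ell=\lceil\kappa/\zeta^2\rceil$. Let $D_U,D_V$ be its degrees, so that it has $m=D_U|U|=D_V|V|$ edges.

**1. The network.** Put

$$g=\frac{D_V|\Sigma|}{\zeta},\qquad H=\kappa m+D_V+\frac{\kappa g|\Gamma|}{\zeta},\qquad M=\frac{Nt_0}{D_U},$$

where $N$ is the least positive integer for which

$$C_0(|V||\Gamma|+|V|+1)\le\zeta mM.\tag{A.5}$$

From now on, susceptances, powers and costs are measured in units of $M$. A slack $\sigma_i$ thus costs $c(M|\sigma_i|)/M$. Every bus has limits $-1\le u_i\le1$, and $A$ is the Laplacian of the following network.

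| Buses | Range of $q$ | Load | Lines (susceptance) |
|---|---|---|---|
| Supply $(a,\alpha,j)\in U\times\Sigma\times\{1,\dots,N\}$ | $\{0\}$ | 0 | To gate $(b,\pi_e(\alpha))$, for each edge $e=ab$ $(1/N)$ |
| Gate $(b,\beta)\in V\times\Gamma$ | $[-\zeta D_V,0]$ | 0 | To collector $b$ $(g)$ |
| Collector $b\in V$ | $[0,H-D_V]$ | 0 | To the root $(H)$ |
| Root $r$ | $\{0\}$ | $H\lvert V\rvert$ | |

The construction has polynomial size. The supply lines at any one gate have total susceptance at most $D_V|\Sigma|$.

In the base case, $u=0$, an additional generator at $r$ serves the load, and all other generators produce zero. The contingency removes the generator at $r$.

**2. Yes instances.** Take a labeling that satisfies every edge. Call a supply bus or gate *chosen* if its label belongs to this labeling. Set $u=1$ at chosen supply buses, $u=z:=\zeta/|\Sigma|$ at chosen gates, $u_r=-1$, and $u=0$ elsewhere. Let chosen gates produce $-\zeta D_V$, other gates 0, and collectors $H-D_V$. This point is feasible.

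The root and the collectors have no slack, because $gz=D_V$. An unchosen gate has no chosen neighbor, so it has no slack either. A chosen gate has susceptance exactly $D_V$ to chosen supply buses. Its slack is therefore nonnegative and at most

$$gz+D_V|\Sigma|z-D_V+\zeta D_V=2\zeta D_V.$$

So the gates cost at most $2\kappa\zeta m$ in total.

A supply bus has $|\sigma_i|\le D_U/N$ if it is chosen, and $|\sigma_i|\le zD_U/N$ otherwise. Since $MD_U/N=t_0$, these slacks lie on the first piece of $c$, and together they cost at most $(1+\zeta)m$. The total cost is at most $(1+3\kappa\zeta)m$.

**3. No instances: few gates are open.** For any feasible point, let

$$\Phi:=\frac1M\sum_ic\big(M[\sigma_i]_+\big),$$

which is at most its cost. We will show that $\Phi\ge\kappa(1-5\zeta)m$. We may assume $\Phi<\kappa m$, so that $\sum_i[\sigma_i]_+<\kappa m$.

Summing all balance equations gives $\sum_i\sigma_i=m+\sum_i(\bar q_i-q_i)$. Hence $\sum_i(\bar q_i-q_i)<\kappa m$. A collector with $u_b>0$ would contribute $H-D_V\ge\kappa m$ to this sum, so $u_b\le0$ for all $b$.

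Call a gate *open* if $u_{b\beta}>0$. Each open gate contributes $\zeta D_V$ to the same sum, so at most $\kappa|V|/\zeta$ gates are open. Call $b$ *light* if at most $\ell$ of its gates are open. At least $(1-\zeta)|V|$ vertices are light. Let $\Lambda_b$ be the set of labels of the open gates of $b$ if $b$ is light, and let $\Lambda_b=\emptyset$ otherwise.

The root slack is $\sigma_r=\sum_bs_b$, where $s_b:=H(1+u_r-u_b)\ge H|u_b|$. Therefore

$$g|\Gamma|\sum_b|u_b|\le g|\Gamma|\kappa m/H\le\zeta m.\tag{A.6}$$

**4. No instances: slack at the supply buses.** Sum the balance equations over all buses with $u_i>0$ among the supply buses and gates. Internal lines cancel, outgoing lines carry nonnegative flow, and $q_i\le0$ on this set. Keeping only the lines to the collectors, we get

$$g\sum_{\text{open}}u_{b\beta}\le\kappa m.$$

Define $x_{a\alpha}:=N^{-1}\sum_j[u_{a\alpha j}]_+\in[0,1]$. Summing now over the supply buses with $u_i>0$ alone gives

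$$\sum_{\text{supply}}[\sigma_i]_+\ge D_U\sum_{a,\alpha}x_{a\alpha}-D_V|\Sigma|\sum_{\text{open}}u_{b\beta}\ge D_U\sum_{a,\alpha}x_{a\alpha}-\kappa\zeta m.\tag{A.7}$$

**5. No instances: slack at the other buses.** For a light $b$, add $s_b$ to the balance equations of collector $b$ and its open gates. The lines between these buses cancel, and the remaining terms are bounded as follows.

- The flow to the root, plus $s_b$, minus $q_b$, equals $H-q_b\ge D_V$.
- The flow from $b$ to a gate that is not open is at least $-g|u_b|$.
- Each open gate has $-q_{b\beta}\ge0$.
- A line from an open gate to a supply bus $i$ carries at least $-[u_i]_+/N$.

Hence

$$s_b+\sigma_b+\sum_{\beta\in\Lambda_b}\sigma_{b\beta}\ge D_V-g|\Gamma||u_b|-\sum_{e=ab}\ \sum_{\alpha:\,\pi_e(\alpha)\in\Lambda_b}x_{a\alpha}.$$

We sum over the light $b$, and use (A.6) together with $\sum_{\text{light}}s_b\le\sigma_r$. This gives

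$$\sum_{\text{non-supply}}[\sigma_i]_+\ge(1-2\zeta)m-D_U\sum_{a,\alpha}f_{a\alpha}x_{a\alpha}.\tag{A.8}$$

**6. The gap.** Apply $c(t)\ge t$ at the supply buses and $c(t)\ge\kappa t-C_0$ at the others. By (A.5), (A.7) and (A.8),

$$\Phi\ge\kappa(1-2\zeta)m-\kappa\zeta m-\zeta m-D_U\sum_{a,\alpha}(\kappa f_{a\alpha}-1)x_{a\alpha}.$$

Only good pairs give positive terms in the last sum. Each such term is at most $\kappa$, and there are at most $\zeta|U|$ of them. Thus $\Phi\ge\kappa(1-5\zeta)m$. Together with step 2 and (A.4), this proves the theorem for (2.5).

**7. The AC equations.** For an integer $k\ge3$, take base case voltages 1 and the rational limits

$$\underline v=\frac{k^2-2k-1}{k^2+1},\qquad\bar v=\frac{k^2+2k-1}{k^2+1}.$$

These satisfy $1-\underline v^2=\bar v^2-1=2\eta$, where $\eta=2k(k^2-1)/(k^2+1)^2$. Use the network of step 1 with purely inductive lines, no charging, and every susceptance divided by $\eta$. Set all active loads and active generation limits to zero. Choose the line ratings too large to bind anywhere within the voltage limits.

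In the variable $u_i=(v_i^2-1)/(2\eta)\in[-1,1]$, the decoupled model of this network is exactly the instance above. By (2.2), the AC reactive slack at bus $i$ equals $\sigma_i$ plus half the reactive losses of its incident lines. These losses are nonnegative for all angles. So in a No instance, every AC solution costs at least $\Phi\ge\kappa(1-5\zeta)m$.

In a Yes instance, use the point of step 2 with all angles zero. There is then no active flow. A line of susceptance $B/\eta$ has reactive loss at most

$$\frac B\eta(\bar v-\underline v)^2=\frac{8kB}{k^2-1}.$$

For a polynomially large $k$, the total loss is at most $\zeta m$. Since $c$ is $\kappa$-Lipschitz, the AC cost is at most $(1+4\kappa\zeta)m$. Inequality (A.4) completes the proof. ∎
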